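# EXACT WORST-CASE ACCURACY OF DUAL METHODS FOR STRONGLY MONOTONE EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Konnov's primal-dual equilibrium system with a strongly monotone bifunction, Lipschitz convex constraints and a monotone perturbation mapping. We find the least primal error that can be guaranteed, uniformly in the dimensions, after solving $N$ auxiliary problems with fixed dual variables. If the constraints are known and each solution comes with a certifying subgradient, which is automatic for differentiable constraints, this error is exactly $L_HR/(2\tau\sqrt N)$, even for randomized methods. Here $\tau$ and $L_H$ are the monotonicity and Lipschitz constants, and $R$ bounds the initial dual distance. In this model we also find the exact value for strongly monotone perturbations. For deterministic methods that see the constraints only through their values at the computed solutions, $N\ge2$ is replaced by $N-1$ in the formula above.

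*Mathematics Subject Classification.* 90C33, 90C60, 49M29.

*Key words and phrases.* Equilibrium problems, dual methods, splitting method, lower complexity bounds.

## 1. Introduction

Let $X\subseteq R^n$ and $Y\subseteq R^m_+$ be nonempty closed convex sets, and let $\Phi:X\times X\to R$ vanish on the diagonal. Given mappings $H:X\to R^m$ and $G:R^m_+\to R^m$, Konnov [1] considered the problem of finding $(x^*,y^*)\in X\times Y$ with

$$\Phi(x^*,x)+\langle y^*,H(x)-H(x^*)\rangle\ge0\quad\forall x\in X,\tag{1}$$

$$\langle G(y^*)-H(x^*),y-y^*\rangle\ge0\quad\forall y\in Y.\tag{2}$$

This system covers inverse optimization, network equilibrium and Cassel–Wald models. Its dual treatment rests on the *auxiliary problem*: for fixed $y\in R^m_+$, find $x(y)\in X$ such that

$$\Phi(x(y),x)+\langle y,H(x)-H(x(y))\rangle\ge0\quad\forall x\in X.\tag{3}$$

The splitting method of [1], with a constant stepsize $\gamma$, computes $x^k=x(y^k)$ and then finds $y^{k+1}\in Y$ from

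$$\langle G(y^{k+1})-H(x^k)+\gamma^{-1}(y^{k+1}-y^k),y-y^{k+1}\rangle\ge0\quad\forall y\in Y.\tag{4}$$

It converges for $0<\gamma<2\tau/L_H^2$ under the assumptions recalled in Section 2, where $\tau$ is the modulus of strong monotonicity of $\Phi$ and $L_H$ is the Lipschitz constant of $H$. We ask how accurately this method, or any other method based on (3), can locate $x^*$ after $N$ auxiliary problems if $\|y^0-y^*\|\le R$.

Earlier results leave a gap between the orders $N^{-1/2}$ and $N^{-1}$. The Fejér inequality underlying Tseng's analysis [2] bounds the error of the average of the points $x^k$ by $L_HR/(\tau\sqrt N)$ when $\gamma=\tau/L_H^2$; see [3] for estimates of this type. For affine $H$, the order $N^{-1}$ is available in two situations. Beck and Teboulle [4] obtained it for optimization problems. Boţ, Csetnek, Heinrich and Hendrich [5] obtained it for monotone inclusions, but their primal subproblems contain a proximal term.

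The closest exact results concern the fixed point residual of a nonexpansive mapping. Lieder [6] and Kim [7] found a sharp bound of order $N^{-1}$ for Halpern's iteration [8], and Park and Ryu [9] proved that it is optimal. For our system, their lower bound implies only a primal error of order $N^{-1}$, and only for outputs of the form $x(y)$.

We close this gap and determine the constant. If $H$ is known and (3) is solved together with a certifying subgradient, the best dimension-free guarantee is $L_HR/(2\tau\sqrt N)$. Thus the acceleration in [4] does not extend to equilibrium problems, and that in [5] cannot be reproduced with the subproblems (3). The optimum is attained by iteration (4) itself, with the limiting stepsize $2\tau/L_H^2$ excluded in [1], followed by one convex minimization that does not involve $\Phi$. This method remains exactly optimal when $G$ is strongly monotone. For monotone $G$ and deterministic methods, we also show that not knowing $H$ costs exactly one more auxiliary problem.

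## 2. Dual Methods and Their Errors

We use the assumptions of [1], with an additional parameter $\mu\ge0$. The setting of [1] is $\mu=0$.

**(A1)** *The sets $X\subseteq R^n$ and $Y\subseteq R^m_+$ are nonempty, closed and convex.*

**(A2)** *$\Phi$ is continuous, $\Phi(x,x)=0$, and $\Phi(x,\cdot)$ is convex for all $x\in X$.*

**(A3)** *$H$ has convex components and Lipschitz constant $L_H>0$.*

**(A4)** *$G$ is continuous and $\langle G(y)-G(y'),y-y'\rangle\ge\mu\|y-y'\|^2$ on $R^m_+$.*

**(A5)** *$\Phi(x,x')+\Phi(x',x)\le-\tau\|x-x'\|^2$ on $X$, where $\tau>0$.*

Under these assumptions (3) has exactly one solution for each $y\in R^m_+$; this is [1, Proposition 2.3] with $Y=R^m_+$. Problem (4) is uniquely solvable because its mapping is continuous and strongly monotone.

Let $\tilde G(y)$ be the sum of $G(y)$ and the normal cone to $Y$ at $y$. Then $\tilde G-\mu I$ is monotone, and (2) means that $H(x^*)\in\tilde G(y^*)$.

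**Proposition 2.1.** *Suppose (A1)–(A5) hold, $y\in R^m_+$ and $x=x(y)$.*

*(i) There is a vector $g\in R^n$ such that, for all $x'\in X$,*

$$\Phi(x,x')+\langle g,x'-x\rangle\ge0,\qquad D(x'):=\langle y,H(x')-H(x)\rangle-\langle g,x'-x\rangle\ge0.\tag{5}$$

*If $H$ is differentiable, one can take $g=H'(x)^Ty$. If $y=0$, one can take $g=0$.*

*(ii) For any such $g$, any $y'\in R^m_+$ and $x'=x(y')$,*

$$\tau\|x-x'\|^2+D(x')\le-\langle y-y',H(x)-H(x')\rangle.\tag{6}$$

*Proof.* By (3), $x$ minimizes the sum of the convex functions $\Phi(x,\cdot)$ and $\langle y,H(\cdot)\rangle$, both extended by $+\infty$ outside $X$. The relative interiors of their domains meet, so the subdifferential of the sum is the sum of the subdifferentials [10, Theorem 23.8]. This gives (5).

If $H$ is differentiable and $g=H'(x)^Ty$, the second inequality in (5) follows from convexity. For the first, insert $x+t(x'-x)$ in (3), use $\Phi(x,x+t(x'-x))\le t\Phi(x,x')$, divide by $t$ and let $t\downarrow0$. The case $y=0$ is immediate.

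To obtain (6), add the inequalities

$$\Phi(x,x')\ge D(x')+\langle y,H(x)-H(x')\rangle,\qquad \Phi(x',x)\ge-\langle y',H(x)-H(x')\rangle$$

and apply (A5). □

We call $g$ a *certificate* for $x(y)$. Inequality (6) and the monotonicity of $\tilde G$ show that all solutions of (1), (2) have the same component $x^*$.

Fix $\tau,L_H,R>0$ and $\mu\ge0$. A problem, together with a point $y^0\in Y$, is *admissible* if it satisfies (A1)–(A5) and has a solution with $\|y^0-y^*\|\le R$. The dimensions $n$ and $m$ are arbitrary.

A *dual method* is given these constants and $X,Y,G,y^0$, but not $\Phi$. It submits $N$ points $y\in R^m_+$, each depending arbitrarily on the earlier answers, and returns a point $\hat x\in R^n$. The method is called

(i) *informed*, if it is also given $H$, and the answer to $y$ is $x(y)$ with a certificate;

(ii) *uninformed*, if it is not given $H$, and the answer to $y$ is the pair $x(y)$, $H(x(y))$.

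Its *worst-case error* is the supremum of $\|\hat x-x^*\|$ over all admissible problems and valid answers. For a randomized method we take the supremum of the expected error.

**Theorem 2.1.** *(i) For $N\ge1$ and $\mu\ge0$, the least worst-case error of informed methods, whether deterministic or randomized, equals*

$$\frac{L_HR}{2\tau}\left(\sum_{k=0}^{N-1}\Big(1+\frac{2\tau\mu}{L_H^2}\Big)^{2k}\right)^{-1/2}.\tag{7}$$

*(ii) For $N\ge2$ and $\mu=0$, the least worst-case error of deterministic uninformed methods equals*

$$\frac{L_HR}{2\tau\sqrt{N-1}}.\tag{8}$$

The upper bounds are Theorems 3.1 and 4.1, and the lower bounds are Theorems 5.1 and 5.2.

The proofs use a change of units. For $L\ge L_H$, replace $\Phi$ by $\Phi/\tau$, $H$ by $H/L$, the dual variable by $y'=Ly/\tau$, and $G$ by $y'\mapsto G(\tau y'/L)/L$. Primal points are unchanged and certificates are divided by $\tau$. The new problem satisfies the assumptions with $\tau=L_H=1$, while

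$$\mu,\ R,\ \gamma\quad\text{become}\quad \tau\mu/L^2,\ \ LR/\tau,\ \ \gamma L^2/\tau.\tag{9}$$

For the lower bounds we may also take $R=1$. Indeed, passing to $r^{-2}\Phi(rx,rx')$, $r^{-1}H(rx)$ and $r^{-1}G(ry)$ preserves $\tau,L_H,\mu$ and divides all primal and dual distances by $r$.

## 3. Splitting Method with Primal Recovery

For $0<\gamma\le2\tau/L_H^2$, set

$$\rho=1+\gamma\mu,\quad w_k=\rho^{2k},\quad S=\sum_{k=0}^{N-1}w_k,\quad \alpha_0=1,\quad\alpha_k=\rho^{2k}-\rho^{2k-1}\ \ (k\ge1).$$

**Algorithm 1.** For $k=0,\dots,N-1$, find $x^k=x(y^k)$ with a certificate $g^k$, and obtain $y^{k+1}$ from (4). Return the solution $\hat x$ of

$$\min_{x\in X}\ \sum_{k=0}^{N-1}\Big\{\tau w_k\|x-x^k\|^2+\alpha_k\big[\langle y^N,H(x)\rangle-\langle g^k,x\rangle\big]\Big\}.\tag{10}$$

Since $y^N\ge0$, the function in (10) is strongly convex. For $\mu=0$ only the certificate $g^0$ is used. If in addition $y^0=0$, none is needed.

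**Theorem 3.1.** *For every admissible problem, every $\gamma\in(0,2\tau/L_H^2]$ and every $N\ge1$, Algorithm 1 gives*

$$\|\hat x-x^*\|\le\frac{R}{\sqrt{2\tau\gamma S}}.$$

*For $\gamma=2\tau/L_H^2$, the right-hand side equals (7).*

*Proof.* Applying (9) with $L=\sqrt{2\tau/\gamma}$, we may assume that $\tau=L_H=1$, $\gamma=2$ and $\rho=1+2\mu$. Sums without limits run over $k=0,\dots,N-1$. We shall show that the function in (10) differs by a constant from a nonnegative function whose value at $x^*$ is at most $R^2/4$.

Put $h^k=H(x^k)$, $h^*=H(x^*)$ and

$$p^{k+1}=h^k-\tfrac12(\rho y^{k+1}-y^k),\qquad p^*=h^*-\mu y^*,$$

$$d^k=y^k-y^*,\qquad q^{k+1}=p^{k+1}-p^*.$$

By (4) and (2), $p^{k+1}\in(\tilde G-\mu I)(y^{k+1})$ and $p^*\in(\tilde G-\mu I)(y^*)$. Therefore

$$\langle q^{k+1},d^{k+1}\rangle\ge0,\qquad \rho d^{k+1}+2q^{k+1}=d^k+2(h^k-h^*).\tag{11}$$

Let $D_k$ be the function in (5) associated with $y^k$ and $g^k$, and let

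$$C_k(x)=\|x-x^k\|^2-\|H(x)-h^k\|^2.$$

Both functions are nonnegative on $X$. Squaring the equality in (11) and using (6), we obtain

$$\rho^2\|d^{k+1}\|^2+4\rho\langle q^{k+1},d^{k+1}\rangle+4\|q^{k+1}\|^2+4C_k(x^*)+4D_k(x^*)\le\|d^k\|^2.$$

Multiply by $w_k$, sum over $k$, and discard all the inner products except the last. This gives

$$V+4\sum w_k\big[C_k(x^*)+D_k(x^*)\big]\le R^2,\tag{12}$$

where

$$V=\rho^{2N}\|d^N\|^2+4\rho^{2N-1}\langle q^N,d^N\rangle+4\sum w_k\|q^{k+1}\|^2.$$

To bound $V$ from below, set $\bar q=S^{-1}\sum w_kq^{k+1}$ and $r=q^N-\bar q$. We claim that

$$\sum w_k\|q^{k+1}-\bar q\|^2\ge\mu S\|r\|^2.\tag{13}$$

For $N=1$ both sides vanish. For $N\ge2$, write $w=w_{N-1}$. Since $\sum_{k<N-1}w_k(q^{k+1}-\bar q)=-wr$, the Cauchy–Schwarz inequality bounds the left-hand side of (13) from below by

$$\Big(w+\frac{w^2}{S-w}\Big)\|r\|^2=\frac{wS}{S-w}\|r\|^2.$$

Moreover, $w=1+(\rho^2-1)(S-w)\ge\mu(S-w)$. This proves (13).

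Next, $\rho^{2N}=1+4\mu(1+\mu)S$, and hence $\rho^{2N-1}\ge2\mu S$. Together with (11) and (13), these relations yield

$$\begin{aligned}V&\ge4\mu(1+\mu)S\|d^N\|^2+8\mu S\langle\bar q+r,d^N\rangle+4S\|\bar q\|^2+4\mu S\|r\|^2\\&=4S\|\bar q+\mu d^N\|^2+4\mu S\|d^N+r\|^2.\end{aligned}\tag{14}$$

The vector $\hat h=S^{-1}\sum w_kp^{k+1}+\mu y^N$ satisfies $\hat h-h^*=\bar q+\mu d^N$. Define

$$\Psi(x)=S\|\hat h-H(x)\|^2+\sum w_kC_k(x)+\sum\alpha_kD_k(x).$$

Since $0\le\alpha_k\le w_k$, we have $\Psi\ge0$ on $X$, and (12), (14) give $\Psi(x^*)\le R^2/4$.

When $\Psi$ is expanded, the terms containing $\|H(x)\|^2$ cancel. The vector multiplying $H(x)$ is

$$\begin{aligned}2\sum w_kh^k-2S\hat h+\sum\alpha_ky^k&=\sum w_k(\rho y^{k+1}-y^k)-2\mu Sy^N+\sum\alpha_ky^k\\&=(\rho^{2N-1}-2\mu S)y^N=\Big(\sum\alpha_k\Big)y^N.\end{aligned}$$

Thus $\Psi$ differs from the function in (10) by a constant. In particular, $\Psi-S\|\cdot\|^2$ is convex and $\hat x$ minimizes $\Psi$ on $X$. It follows that

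$$S\|\hat x-x^*\|^2\le\Psi(x^*)-\Psi(\hat x)\le R^2/4,$$

which is the required estimate. □

At the limiting stepsize the iterates themselves may diverge. For example, take $n=m=1$, let $X$ be the real line and $Y=R_+$, and set $\Phi(x,x')=x(x'-x)$, $H(x)=-x$, $G\equiv-1$. With $y^0=0$ and $\gamma=2$, the points $x^k=y^k$ alternate between $0$ and $2$. Nevertheless, (10) returns $x^*=1$ for every $N$.

## 4. Anchored Splitting Method

An uninformed method cannot form problem (10). We therefore construct a dual point $y$ for which $x(y)$ is itself accurate enough.

The construction uses Halpern's anchoring with the weights of [6, 7]. To avoid any loss from the backward step, we perform that step at separate points depending on $N$. Separate forward and backward points were used for exact optimality in composite minimization in [11].

**Algorithm 2.** Given $N\ge2$, set $\gamma=2\tau/L_H^2$, $\kappa=(N-1)/N$ and $x^0=x(y^0)$. For $k=1,\dots,N-1$, find $z^k\in Y$ such that

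$$\Big\langle G(z^k)-H(x^{k-1})+\frac{z^k-(1-\kappa)y^0-\kappa y^{k-1}}{\kappa\gamma},\,y-z^k\Big\rangle\ge0\quad\forall y\in Y,\tag{15}$$

and set

$$y^k=y^0+\frac{k}{(k+1)\kappa}(z^k-y^0),\qquad x^k=x(y^k).$$

Return $x^{N-1}$.

Problem (15) has the same form as (4). Each $y^k$ lies on the segment between $y^0$ and $z^k$, hence in $Y$, and $y^{N-1}=z^{N-1}$. The method is uninformed and solves $N$ auxiliary problems.

**Theorem 4.1.** *For every admissible problem and every $N\ge2$, the error of Algorithm 2 is at most (8).*

*Proof.* We may assume that $\tau=L_H=1$ and $\gamma=2$. Put

$$h^k=H(x^k),\quad v^k=y^k-y^0,\quad u^k=(z^k-y^0)/\kappa,\quad s^k=v^k+2h^k.$$

Then $v^k=ku^k/(k+1)$ for $k\ge1$, and (15) says that

$$s^{k-1}=u^k+2b^k\quad\text{for some }b^k\in\tilde G(z^k).\tag{16}$$

From (6) and (A3) we have

$$\|s^k-s^{k-1}\|\le\|v^k-v^{k-1}\|.\tag{17}$$

The monotonicity of $\tilde G$ gives $\langle b^{k+1}-b^k,u^{k+1}-u^k\rangle\ge0$. Hence (16) and (17) imply

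$$\|u^{k+1}-u^k\|\le\|v^k-v^{k-1}\|,\qquad 1\le k\le N-2.\tag{18}$$

We show by induction that

$$\|v^k-v^{k-1}\|\le\|v^k\|/k,\qquad1\le k\le N-1.\tag{19}$$

This holds for $k=1$ because $v^0=0$. If it holds for some $k\le N-2$, then (18) gives $\|u^{k+1}-u^k\|\le\|u^k\|/(k+1)$. The next case of (19) now follows from the identity

$$\|v^{k+1}-v^k\|^2-\frac{\|v^{k+1}\|^2}{(k+1)^2}=\frac{k}{k+2}\left[\|u^{k+1}-u^k\|^2-\frac{\|u^k\|^2}{(k+1)^2}\right].$$

Let $l=N-1$ and $a=b^l-h^l$. By (16), $2a+v^l/l=s^{l-1}-s^l$. Thus (17) and (19) give $\|2a+v^l/l\|\le\|v^l\|/l$, that is,

$$\langle a,v^l\rangle\le-l\|a\|^2.$$

Finally, $b^l\in\tilde G(y^l)$ because $z^l=y^l$, and $H(x^*)\in\tilde G(y^*)$. Using (6) and the monotonicity of $\tilde G$, we obtain

$$\|x^l-x^*\|^2\le\langle H(x^*)-h^l,y^l-y^*\rangle\le\langle a,y^l-y^*\rangle\le R\|a\|-l\|a\|^2\le\frac{R^2}{4l}.\qquad\square$$

## 5. Lower Bounds

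In this section $\tau=L_H=R=1$, and we put

$$\rho=1+2\mu,\qquad c=\Big(\sum_{k=0}^{N-1}\rho^{2k}\Big)^{-1/2}.$$

The value (7) is then $c/2$.

Our examples use a shift mapping, as in [9], and the resisting oracle technique of [12]. The additional ingredient is a primal coordinate that does not enter the constraints. Its equilibrium value is determined at the end of a chain of $N$ dual directions, and each auxiliary problem reveals only one new direction.

Let $n=m+1$ and identify $R^m$ with $R^m\times\{0\}$. Denote by $\pi$ the orthogonal projection onto $R^m$ and by $e$ the last coordinate vector of $R^n$.

**Lemma 5.1.** *Let $W:R^n\to R^n$ be nonexpansive, let $P=(I-W)/2$ be a homeomorphism of $R^n$, and let $y^0\in R^m_+$. Set $X=R^n$, $Y=R^m_+$ and*

$$\Phi(x,x')=\langle P^{-1}(x)+y^0,x'-x\rangle,\quad H(x)=-\pi x,\quad G(y)=\mu(y-y^0).\tag{20}$$

*Then (A1)–(A5) hold, $x(y)=P(y-y^0)$, and the only certificate for $x(y)$ is $-y$. If $v^*\in R^m$ satisfies*

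$$\pi W(v^*)=\rho v^*,\qquad\|v^*\|\le1,\qquad y^0+v^*\ge0,\tag{21}$$

*then the problem is admissible and $x^*=P(v^*)$.*

*Proof.* For $x=P(v)$ and $x'=P(v')$ we have

$$\langle v-v',x-x'\rangle-\|x-x'\|^2=\tfrac14\big(\|v-v'\|^2-\|W(v)-W(v')\|^2\big)\ge0.$$

This proves (A5), and (A1)–(A4) are clear. Problem (3) reduces to $P^{-1}(x)=y-y^0$, and the second inequality in (5) forces $g=-y$. Finally,

$$G(y^0+v^*)-H(P(v^*))=\tfrac12(\rho v^*-\pi W(v^*))=0,$$

so $(P(v^*),y^0+v^*)$ solves (1), (2). □

For deterministic methods, affine problems of dimension proportional to $N$ suffice.

**Theorem 5.1.** *Let $m=2N$ and $y^0=(1,\dots,1)$. Consider admissible problems in which $H$ and $G$ are affine and $\Phi(x,x')=\langle Q(x),x'-x\rangle$ with $Q$ affine.*

*(i) Every deterministic informed method has error at least $c/2$ on one such problem.*

*(ii) If $\mu=0$ and $N\ge2$, every deterministic uninformed method has error at least $1/(2\sqrt{N-1})$ on one such problem.*

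*Proof.* Take $t\in[0,1]$, $s=\pm\sqrt{1-t^2}$ and orthonormal vectors $e_1,\dots,e_N\in R^m$. Define

$$W(v)=c(\rho^N+t)e_1+\sum_{j=1}^{N-1}\langle v,e_j\rangle e_{j+1}+\langle v,e_N\rangle(se-te_1).$$

The linear part of $W$ maps $e_1,\dots,e_N$ to orthonormal vectors and vanishes on their orthogonal complement. Hence $W$ is nonexpansive. A fixed vector $v$ of this linear part satisfies

$$\langle v,e_1\rangle=\dots=\langle v,e_N\rangle,\qquad \langle v,e_1\rangle=-t\langle v,e_N\rangle,$$

and is therefore zero. Thus $P$ is an affine bijection. The unit vector $v^*=c\sum_{j=1}^N\rho^{N-j}e_j$ satisfies (21), and Lemma 5.1 gives

$$x^*=-\mu v^*-\tfrac12cs\,e.\tag{22}$$

The data $H$ and $G$ do not depend on the vectors $e_j$, so we can choose these vectors while the method runs. When it submits its $k$th point $y^0+v^k$, $1\le k\le N$, choose a unit vector $e_k\in R^m$ orthogonal to $v^1,\dots,v^k$ and $e_1,\dots,e_{k-1}$. This is possible since $2k-1<m$. Answer with the point

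$$\tfrac12\Big(v^k-c(\rho^N+t)e_1-\sum_{j<k}\langle v^k,e_j\rangle e_{j+1}\Big).\tag{23}$$

At the end, $\langle v^k,e_j\rangle=0$ for all $j\ge k$. Hence (23) equals $P(v^k)$ for either sign of $s$.

For (i), take $t=0$. The problems with $s=1$ and $s=-1$ have the same known data and give the same answers. By (22), their solutions are at distance $c$. The output is therefore at distance at least $c/2$ from one of them.

For (ii), take $t=1/(N-1)$ and $s\ge0$, and put $f=N^{-1/2}\sum_{j=1}^Ne_j$. By (23), all the answered primal points lie in the affine subspace

$$M=P(0)+\{e,f\}^\perp,\qquad P(0)=-\tfrac12c(1+t)e_1.$$

Since $c^2=1/N$, formula (22) gives

$$\operatorname{dist}(x^*,M)^2=\frac1{4N}\Big(1-t^2+\frac{(1+t)^2}{N}\Big)=\frac1{4(N-1)}.$$

Let $T$ be the orthogonal reflection in $M$. Form a second problem by replacing $\Phi(x,x')$ and $H(x)$ with $\Phi(Tx,Tx')$ and $H(Tx)$. Since $T$ is an affine isometry and $T^2=I$, this problem is admissible and of the stated form. Its auxiliary solutions are $Tx(y)$ and its primal solution is $Tx^*$.

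The reflection fixes $M$, so an uninformed method receives the same answers in both problems. As $\|Tx^*-x^*\|=2\operatorname{dist}(x^*,M)$, assertion (ii) follows. □

To treat randomized methods, we hide the chain among many coordinates and suppress small entries. Thresholding and confinement to a ball are familiar devices in lower bounds for optimization; see [13, 14]. The argument also allows the starting point $y^0=0$ and parallel solution of auxiliary problems.

**Theorem 5.2.** *Fix $N,K\ge1$. Suppose a randomized informed method works in $N$ rounds and submits at most $K$ points simultaneously in each round. Then its worst-case expected error is at least $c/2$, even over the problems (20) with $y^0=0$.*

*Proof.* Fix $\delta\in(0,1)$ and $m>N$. Let $e_1,\dots,e_N$ be a uniformly random ordered collection of distinct coordinate vectors of $R^m$. Set $e_{N+1}=se$, where $s$ is an independent uniform sign. With $\Pi$ denoting the projection onto the unit ball of $R^n$, define

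$$W_k(v)=c\rho^Ne_1+(1-\delta)\sum_{j=1}^{k-1}\big(\langle\Pi v,e_j\rangle-\delta\big)_+e_{j+1},\qquad1\le k\le N+1.$$

We apply Lemma 5.1 with $W=W_{N+1}$. This mapping is a contraction, so $P$ is a homeomorphism. Set

$$a_1=c\rho^{N-1},\qquad a_{j+1}=(1-\delta)(a_j-\delta)_+/\rho.$$

Since $0\le a_j\le c\rho^{N-j}$, the vector $v^*=\sum_{j=1}^Na_je_j$ lies in the unit ball and satisfies (21). The last coordinate of $x^*$ is $-s\eta$, where

$$\eta=\tfrac12(1-\delta)(a_N-\delta)_+.$$

The number $\eta$ is independent of $m$ and tends to $c/2$ as $\delta\to0$.

Consider a fictitious run in which each point $v$ of round $k$ is answered by $(v-W_k(v))/2$ and the vector $-v$. In this run the points of round $k$ depend only on the random seed of the method and on $e_1,\dots,e_{k-1}$. The output does not depend on $s$.

Let $B$ be the event that, for some $k$, a point $v$ of round $k$ of this run satisfies $\langle\Pi v,e_j\rangle\ge\delta$ for some $j\in\{k,\dots,N\}$. At most $\delta^{-2}$ coordinates of $\Pi v$ are at least $\delta$. Given the seed and $e_1,\dots,e_{k-1}$, each such $e_j$ is uniform among the remaining coordinate vectors. Hence

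$$\Pr(B)\le\frac{KN^2}{\delta^2(m-N)}.$$

The event $B$ does not depend on $s$. Outside $B$, we have $W(v)=W_k(v)$ at every point of round $k$, so the true run coincides with the fictitious one for both signs. The error averaged over the two signs is then at least $\eta$.

Consequently, the expected error is at least $(1-\Pr(B))\eta$ for some fixed choice of $e_1,\dots,e_{N+1}$. Letting $m\to\infty$ and then $\delta\to0$ gives the result. □

This completes the proof of Theorem 2.1. We next show that, with a constant stepsize in the range allowed in [1], no recovery rule reaches the optimal asymptotic constant.

**Proposition 5.1.** *Let $\mu=0$ and fix $\gamma\in(0,2]$. Any deterministic informed method that submits the points $y^0,\dots,y^{N-1}$ generated by (4) has worst-case error at least $(1-o(1))/\sqrt{2\gamma N}$ as $N\to\infty$.*

*Proof.* Put $\lambda=\gamma/2$, $m=\lceil\lambda N+N^{2/3}\rceil$, $a=m^{-1/2}$ and $y^0=0$. For $s=\pm1$, let

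$$W(v)=\big(a,\,v_1,\dots,v_{m-1},\,s(v_m-aN^{-1/3})_+\big).$$

This mapping is nonexpansive, and $I-W$ is a homeomorphism because it can be inverted coordinate by coordinate. The vector $v^*=(a,\dots,a)\in R^m$ satisfies (21). The two resulting primal solutions are at distance $a(1-N^{-1/3})$.

Iteration (4) becomes $y^{k+1}=(1-\lambda)y^k+\lambda\pi W(y^k)$, since the right-hand side is nonnegative. By induction, $y_j^k=a\Pr(\xi_k\ge j)$, where $\xi_k$ is binomial with parameters $k$ and $\lambda$. Chebyshev's inequality gives $y_m^k\le aN^{-1/3}$ for $k\le N$.

Thus the answers do not depend on $s$. For one of the signs, the error is at least

$$\tfrac12a(1-N^{-1/3})=(1-o(1))/\sqrt{2\gamma N}.\qquad\square$$

In the original units this bound is $(1-o(1))R/\sqrt{2\tau\gamma N}$. By Theorem 3.1, the recovery rule (10) is therefore asymptotically optimal for $\mu=0$ at every fixed stepsize in $(0,2\tau/L_H^2]$.

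## 6. Application to Problems with Linear Constraints

Suppose that $H(x)=Ax$ with $A\ne0$. Then we can take $L_H=\|A\|$ and $g^k=A^Ty^k$, and (10) reduces to one projection:

$$\hat x=\pi_X\left[\frac1S\sum_{k=0}^{N-1}w_kx^k-\frac1{2\tau S}A^T\sum_{k=0}^{N-1}\alpha_k(y^N-y^k)\right].$$

The network and economic models in [1, Sections 5 and 6] have constraints of this form, with $X=R^n_+$. Whenever such a model is admissible with $\mu=0$, its splitting algorithm can be run with $\gamma=2\tau/\|A\|^2$ and completed by

$$\hat x=\left[\frac1N\sum_{k=0}^{N-1}x^k-\frac{A^T(y^N-y^0)}{2\tau N}\right]_+.$$

This requires storing only $y^0$ and one running sum. Theorem 3.1 guarantees $\|\hat x-x^*\|\le\varepsilon$ as soon as

$$N\ge\left(\frac{\|A\|R}{2\tau\varepsilon}\right)^2.$$

By Theorem 5.1, no deterministic dual method has a smaller threshold over all admissible problems with linear constraints and the given $\tau$, $\|A\|$ and $R$. The hard problems have dimensions growing with $N$ and are not optimization problems. The lower bounds therefore do not rule out faster methods in a fixed dimension, for the inverse optimization problems of [1, Section 4], or for particular network and economic models.

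## References

[1] KONNOV, I.V., *Application of Splitting Methods to a Class of Equilibrium Problems*, J. Nonlinear Convex Anal., Vol.5, pp. 71–83, 2004.

[2] TSENG, P., *Applications of a Splitting Algorithm to Decomposition in Convex Programming and Variational Inequalities*, SIAM J. Control Optim., Vol.29, pp. 119–138, 1991.

[3] DAVIS, D., and YIN, W., *Faster Convergence Rates of Relaxed Peaceman–Rachford and ADMM under Regularity Assumptions*, Math. Oper. Res., Vol.42, pp. 783–805, 2017.

[4] BECK, A., and TEBOULLE, M., *A Fast Dual Proximal Gradient Algorithm for Convex Minimization and Applications*, Oper. Res. Letters, Vol.42, pp. 1–6, 2014.

[5] BOŢ, R.I., CSETNEK, E.R., HEINRICH, A., and HENDRICH, C., *On the Convergence Rate Improvement of a Primal-Dual Splitting Algorithm for Solving Monotone Inclusion Problems*, Math. Program., Vol.150, pp. 251–279, 2015.

[6] LIEDER, F., *On the Convergence Rate of the Halpern-Iteration*, Optim. Letters, Vol.15, pp. 405–418, 2021.

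[7] KIM, D., *Accelerated Proximal Point Method for Maximally Monotone Operators*, Math. Program., Vol.190, pp. 57–87, 2021.

[8] HALPERN, B., *Fixed Points of Nonexpanding Maps*, Bull. Amer. Math. Soc., Vol.73, pp. 957–961, 1967.

[9] PARK, J., and RYU, E.K., *Exact Optimal Accelerated Complexity for Fixed-Point Iterations*, Proceedings of the 39th International Conference on Machine Learning, PMLR, Vol.162, 2022.

[10] ROCKAFELLAR, R.T., *Convex Analysis*, Princeton University Press, Princeton, 1970.

[11] JANG, U., DAS GUPTA, S., and RYU, E.K., *Computer-Assisted Design of Accelerated Composite Optimization Methods: OptISTA*, arXiv:2305.15704, 2023.

[12] NEMIROVSKY, A.S., and YUDIN, D.B., *Problem Complexity and Method Efficiency in Optimization*, John Wiley and Sons, New York, 1983.

[13] WOODWORTH, B., and SREBRO, N., *Lower Bound for Randomized First Order Convex Optimization*, arXiv:1709.03594, 2017.

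[14] CARMON, Y., DUCHI, J.C., HINDER, O., and SIDFORD, A., *Lower Bounds for Finding Stationary Points I*, Math. Program., Vol.184, pp. 71–120, 2020.
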